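# Exact Inference for Linear Quadratic Adaptive Control at and below the Critical Exploration Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Janson (2021) derived exact asymptotics for noisy certainty equivalent control when the exploration variance is at least $t^{-1/2}\log^\alpha t$ with $\alpha>3/2$. They conjectured that their results on estimation survive at $\alpha=0$, where the regret has exactly the optimal order. We show that their limit theorems extend to every $\alpha>0$ and fail at $\alpha=0$. There the Gram matrix has a random limit, which we identify, and the least-squares estimator is asymptotically biased and non-Gaussian. The classical confidence regions nevertheless remain exact. We prove a central limit theorem for the studentized estimator, with polynomially small error, that holds at $\alpha=0$ and also for exploration variances polynomially smaller than $t^{-1/2}$.

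## 1 Introduction

### 1.1 Problem statement

A controller that learns while it acts shapes the data from which it learns, so the usual error bars need not apply. We study this problem for linear quadratic adaptive control (LQAC). The system is

$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I_n),\tag{1}$$

with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^d$ and unknown $\Theta=[A,B]$. Dividing states and controls by $\sigma$, we take $\sigma=1$. The cost at time $t$ is $x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. The average regret $\mathcal R(U,T)$ of a controller $U$ is its average cost over times $1,\dots,T$, minus that of the optimal feedback driven by the same noise.

Wang and Janson (2021) estimate $\Theta$ by least squares, apply the gain that is optimal for the estimate, and add noise of variance

$$\gamma_t^2=\tau^2r_t/t,\qquad r_t=t^\beta\log^\alpha t .$$

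Their main theorem says that the Gram matrix of the data is asymptotically deterministic. A central limit theorem (CLT) and confidence regions follow from it. They require $\beta>1/2$, or $\beta=1/2$ and $\alpha>3/2$, so the regret exceeds its optimal order by at least a factor $\log^{3/2}T$. Their discussion asks what happens at $\beta=1/2$, $\alpha=0$, which we call the *critical* rate.

### 1.2 Our contribution

**A CLT that does not need a deterministic Gram matrix.** The studentized estimation error is asymptotically standard Gaussian for all $6/13<\beta\le1/2$ and all real $\alpha$ (Theorem 1). The error of approximation is polynomially small, uniformly over compact sets of systems.

**The sharp threshold and the critical law.** At $\beta=1/2$, the main theorem of Wang and Janson holds for every $\alpha>0$. At $\alpha=0$ it fails whenever $A\ne0$, and we give the limit laws that replace it (Theorems 2 and 3).

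| Exploration | Gram matrix | Deterministically scaled error | Studentized error |
|---|---|---|---|
| $\beta=\frac12,\ \alpha>\frac32$ (known) | deterministic | Gaussian | Gaussian |
| $\beta=\frac12,\ 0<\alpha\le\frac32$ | deterministic | Gaussian | Gaussian |
| $\beta=\frac12,\ \alpha=0,\ A\neq0$ | random | biased, non-Gaussian | Gaussian |
| $\beta=\frac12,\ \alpha<0$, or $\frac6{13}<\beta<\frac12$ | not determined here | not determined here | Gaussian |

### 1.3 Related work

The optimal order of average regret is $T^{-1/2}$ (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). At the critical rate, Wang and Janson (2022) obtain regret $O_p(T^{-1/2})$ and estimation error $O_p(T^{-1/4})$, and Lu and Mo (2023) prove almost sure bounds with logarithmic factors. Liu (2026) and Vignola et al. (2026) study when faster regret rates are possible. We know of no earlier limit law or exact least-squares confidence region for stepwise certainty equivalent control at or below the critical rate. Section 4 credits the ideas used in our proofs.

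### 1.4 Preliminaries

**Assumption 1.** A matrix $K_0$ is known for which $A+BK_0$ has spectral radius less than 1.

Let $P\succ0$ solve the Riccati equation $P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$, and put

$$\Psi=R+B^\top PB,\quad K=\mathcal K(\Theta)=-\Psi^{-1}B^\top PA,\quad L=A+BK,\quad \Sigma=\sum_{j\ge0}L^j(L^j)^\top .$$

The optimal feedback is $u=Kx$, and $\mathcal K$ is smooth on the open set of stabilizable pairs. Differentiating $P=Q+K^\top RK+L^\top PL$ and $RK+B^\top PL=0$ gives, for $h\in\mathbb R^{d\times n}$,

$$D\mathcal K(\Theta)\big[h^\top[-K,I_d]\big]=F(h)\Sigma^{-1/2},\qquad F(h):=-\Psi^{-1}hPL\Sigma^{1/2}.\tag{2}$$

Since $(I+BR^{-1}B^\top P)L=A$, the map $F$ vanishes exactly when $A=0$, and it is invertible exactly when $A$ is.

## 2 Algorithm

Write $z_t=(x_t;u_t)$. Let $\hat\Theta_t=[\hat A_t,\hat B_t]$ be the minimum-norm minimizer of $\sum_{i<t}\|x_{i+1}-\Theta z_i\|^2$.

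**Algorithm 1.** The inputs are $K_0$, $C_x>0$, $C_K>\|K\|$, $\tau>0$, $\beta$, $\alpha$ and a lag $\iota\in\{0,1\}$. For $t=0,1$ use the gain $K_0$ and $\gamma_t=\tau$. For $t\ge2$:

1. Set $\hat K_t=\mathcal K(\hat\Theta_{t-\iota})$ if this is defined, and $\hat K_t=K_0$ otherwise.
2. If no hold is running and either $\|x_t\|>C_x\log t$ or $\|\hat K_t\|>C_K$, start a hold of $\lceil\log t\rceil$ steps. During a hold, reset $\hat K_t=K_0$.
3. Apply $u_t=\hat K_tx_t+\eta_t$, where $\eta_t=\gamma_tw_t$ and $w_t\overset{iid}{\sim}\mathcal N(0,I_d)$.

Wang and Janson use $\iota=1$ and ask whether $\iota=0$ is allowed. We treat both.

**Remark 1 (The hold).** The original algorithm falls back to $K_0$ for one step at a time. Lu and Mo (2023) observed that its analysis does not exclude instability caused by switching, and we adopt their remedy of a dwell time. If $\|L\|<1$, as in both systems simulated by Wang and Janson, all our results also hold for the original one-step rule (Appendix E).

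## 3 Theoretical results

Assumption 1 is in force throughout. Define

$$G_t=\sum_{i<t}z_iz_i^\top,\quad X_t=\sum_{i<t}x_ix_i^\top,\quad \bar K_t=\Big(\sum_{i<t}u_ix_i^\top\Big)X_t^{-1},\quad \Lambda_t=\sum_{i<t}(u_i-\bar K_tx_i)(u_i-\bar K_tx_i)^\top .$$

Then $G_t=E_tE_t^\top$ for the observable matrix $E_t$ below, and $Z_t$ is the *studentized error*:

$$E_t=\begin{bmatrix}I_n&0\\ \bar K_t&I_d\end{bmatrix}\begin{bmatrix}X_t^{1/2}&0\\0&\Lambda_t^{1/2}\end{bmatrix},\qquad Z_t=E_t^\top(\hat\Theta_t-\Theta)^\top .$$

A matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$.

**Theorem 1.** Let $6/13<\beta\le1/2$ and $\alpha\in\mathbb R$. There is $c=c(\beta)>0$ such that, for all large $t$, $Z_t$ can be coupled with a standard Gaussian matrix $Z$ so that

$$\mathbb P\big(\|Z_t-Z\|>t^{-c}\big)\le t^{-c}.$$

This is uniform over any compact set of systems that are stabilized by $K_0$ and satisfy $\|K\|<C_K$.

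The proof is in Appendix B. Its starting point is an approximate symmetry. A small shift of $\Theta$ moves both $\hat K_t$ and $\bar K_t$ by nearly the same amount, and information about $B$ accrues through their difference. The law of $Z_t$ should therefore be insensitive to the shift. We prove this by a coupling, and then average over a Gaussian shift, for which the posterior is exactly Gaussian.

### 3.1 Parametric expressions

Here $\beta=1/2$. Consider the following diffusion on pairs of a positive definite $d\times d$ matrix $\lambda$ and a $d\times n$ matrix $g$, driven by a standard $d\times n$ Brownian motion $W$:

$$\begin{aligned}d\lambda&=\big(gg^\top+\tau^2I_d-\tfrac12\lambda\big)\,ds,\\ dg&=-\tfrac34g\,ds+F\big(\lambda^{-1}(gg^\top+\tau^2I_d)^{1/2}\,dW\big).\end{aligned}\tag{3}$$

Put

$$D_t=\begin{bmatrix}I_n&0\\K&I_d\end{bmatrix}\begin{bmatrix}t^{1/2}\Sigma^{1/2}&0\\0&r_t^{1/2}I_d\end{bmatrix}.$$

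**Theorem 2.** Equation (3) has a unique stationary law $\pi$. Let $Z=(Z^x;Z^u)$ be standard Gaussian, with blocks of $n$ and $d$ rows.

- If $\alpha>0$, put $\lambda=2\tau^2I_d$, $h=\lambda^{-1/2}Z^u$ and $y=0$.
- If $\alpha=0$, draw $(\lambda,g)\sim\pi$ independently of $Z$, and put $h=\lambda^{-1/2}Z^u$ and $y=F(h)-g$.

In both cases, jointly,

$$D_t^{-1}G_tD_t^{-\top}\Rightarrow\begin{bmatrix}I_n&y^\top\\y&\lambda+yy^\top\end{bmatrix},\qquad(\hat\Theta_t-\Theta)D_t\Rightarrow\big[(Z^x)^\top-h^\top y,\ \ h^\top\big].$$

**Theorem 3.** In the same notation, $\;T\mathcal R(U,T)/r_T\Rightarrow\operatorname{Tr}\big(\Psi(\lambda+yy^\top)\big)$.

Both are proved in Appendix C. For $\alpha>0$ they give the Gram matrix theorem, CLT and regret formula of Wang and Janson. For $\alpha=0$ they refute the conjectured extension.

**Corollary 1.** Let $\beta=1/2$, $\alpha=0$ and $A\ne0$.

1. No deterministic matrices $\tilde D_t$ satisfy $\tilde D_t^{-1}G_t\tilde D_t^{-\top}\to I$ in probability.
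2. The limit law of $t^{1/4}(\hat B_t-B)$ is not Gaussian.
3. The limit law of $t^{1/2}(\hat A_t+\hat B_tK-L)$ has mean $\mathbb E\operatorname{Tr}(\Psi^{-1}\lambda^{-1})\,PL\neq0$.
4. The limit of $T^{1/2}\mathcal R(U,T)$ is not constant, and it exceeds $2\tau^2\operatorname{Tr}\Psi$ almost surely.

### 3.2 Observable expressions

The confidence and prediction regions of Wang and Janson need no correction. Let $J_t$ be the Jacobian of $\operatorname{vec}\mathcal K$ at $\hat\Theta_{t-\iota}$.

**Corollary 2.** Let $6/13<\beta\le1/2$ and $\alpha\in\mathbb R$.

1. $\operatorname{Tr}\big((\hat\Theta_t-\Theta)G_t(\hat\Theta_t-\Theta)^\top\big)\Rightarrow\chi^2_{n(n+d)}$. The Kolmogorov distance is $O(t^{-c})$, with the uniformity of Theorem 1.
2. If $A$ is invertible, $\operatorname{vec}(\hat K_t-K)^\top\big(J_t(G_t^{-1}\otimes I_n)J_t^\top\big)^{-1}\operatorname{vec}(\hat K_t-K)\Rightarrow\chi^2_{nd}$.
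3. $(z_t^\top G_t^{-1}z_t)^{-1/2}(\hat\Theta_t-\Theta)z_t\Rightarrow\mathcal N(0,I_n)$.

The corollaries are proved in Appendix D. At the critical rate, one trajectory thus gives both regret $O_p(T^{-1/2})$ and asymptotically exact inference.

## 4 Detailed review of related work

**Inference from adaptive data.** The usual CLT for least squares assumes an asymptotically deterministic design (Lai and Wei, 1982). Shen et al. (2026) require this only in the direction of interest, and Deshpande et al. (2018) avoid it by changing the estimator. Han (2026) shows that arm counts of Thompson sampling can converge to the stationary law of a diffusion in logarithmic time, and that studentized means then have nonstandard limits. Our proof that $\pi$ is unique uses the same tools as that paper, Hörmander's theorem and the support theorem.

**Symmetry and averaging.** Chen and Andrews (2023) use location invariance for conditional inference in batched experiments. Averaging over a prior gives Gaussian approximations for adaptive designs in an averaged sense (Woodroofe, 1989), and consistency for almost every system (Kumar, 1990). Our coupling turns such an average into a statement about each fixed system.

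**Coupling.** Steering one process toward another and paying for it in relative entropy is the generalized coupling method of Hairer et al. (2011) and Kulik and Scheutzow (2020).

## 5 Discussion

Exact least-squares inference in LQAC requires less exploration than a deterministic Gram matrix does. Three questions remain open.

1. **Less exploration.** The number $6/13$ comes from worst-case bounds on $\Lambda_t$, and we do not claim that it is sharp.
2. **Subcritical limits.** Below the critical rate we do not determine the limit law of $G_t$ or of the regret.
3. **The safeguard.** Wang and Janson also ask whether line 2 can be deleted. We do not settle this.

## Appendix A. Preliminaries

### A.1 Notation

Let $\mathcal F_t=\sigma(\varepsilon_i,w_i:i<t)$. An event is *overwhelming* if its complement has probability $O(t^{-m})$ for every $m$. We write $a_t\prec b_t$, or $a_t=O_\prec(b_t)$, if $\|a_t\|\le t^\epsilon b_t$ is overwhelming for every $\epsilon>0$. Positive constants $c,C$ may change between lines.

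Burkholder's and Markov's inequalities give the following bound.

**(M)** Let $m_i$ be martingale differences, each a polynomial of degree at most two in a fresh standard Gaussian vector, with coefficients known beforehand. For deterministic $b_i$, the sum over $i\le t$ of those $m_i$ whose coefficients are bounded by $b_i$ is $O_\prec\big((\sum b_i^2)^{1/2}\big)$.

Let $x^*_{t+1}=Lx^*_t+\varepsilon_t$ with $x^*_0=x_0$, and define

$$v_t=u_t-Kx_t,\quad \Delta_t=\bar K_t-K,\quad e_t=v_t-\Delta_tx_t,\quad H_t=(\hat B_t-B)^\top,$$

$$N_t=\sum_{i<t}x_i\varepsilon_i^\top,\qquad V_t=\sum_{i<t}v_iv_i^\top=\Lambda_t+\Delta_tX_t\Delta_t^\top .$$

When $G_t$ is invertible, the normal equations give

$$\hat\Theta_t-\Theta=[N_t^\top X_t^{-1},0]+H_t^\top[-\bar K_t,I],\qquad Z_t=(X_t^{-1/2}N_t;\ \Lambda_t^{1/2}H_t).\tag{4}$$

Put $q_t=E_t^{-1}z_t=(X_t^{-1/2}x_t;\ \Lambda_t^{-1/2}e_t)$. The prediction error is

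$$p_t:=(\hat\Theta_t-\Theta)z_t=Z_t^\top q_t=N_t^\top X_t^{-1}x_t+H_t^\top e_t .$$

The recursive least-squares identities are

$$\begin{gathered}H_{t+1}-H_t=\frac{\Lambda_t^{-1}e_t(\varepsilon_t-p_t)^\top}{1+\|q_t\|^2},\qquad \Lambda_{t+1}-\Lambda_t=\frac{e_te_t^\top}{1+x_t^\top X_t^{-1}x_t},\\ \Delta_{t+1}-\Delta_t=e_tx_t^\top X_{t+1}^{-1}.\end{gathered}\tag{5}$$

### A.2 A priori bounds

**Lemma 1.** Let $0<\beta\le1/2$. The following hold uniformly over a neighborhood of $\Theta$.

(a) Each $L^p$ norm of $z_t$ is $O(\log t)$. Also $\max_{i\le t}\|z_i\|\prec1$, $\;Z_t\prec1$, $\;X_t^{-1}\prec t^{-1}$, and $G_t^{-1},\Lambda_t^{-1}\prec t^{-\beta}$.

(b) $H_t,\ v_t,\ \Delta_t,\ e_t,\ x_t-x_t^*\prec t^{-\beta/2}$. Also $p_t\prec t^{-\beta}$, $\;N_t\prec t^{1/2}$, $\;\Lambda_t\prec t^{1-\beta}$, and $X_t=t\Sigma+O_\prec(t^{1-\beta/2})$.

(c) $\hat K_t-K=F(H_t)\Sigma^{-1/2}+O_\prec(t^{-\beta})$.

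(d) $\Lambda_t\succeq\tau^2r_tI$ is overwhelming.

The lemmas are proved in Appendix E and do not depend on the theorems.

## Appendix B. The proof of Theorem 1

### B.1 Proof outline

We prove the following stronger statement. Its constants are locally uniform in $\Theta$, so it implies Theorem 1.

**Proposition 1.** Let $6/13<\beta\le1/2$. For large $T$, one can construct a run of Algorithm 1 on $\Theta$, a second data set $(x'_t,u'_t)_{t\le T}$, and a standard Gaussian $Z$ independent of the second data set, such that outside probability $T^{-c}$,

$$\begin{aligned}&\|Z_T-Z\|+T^{1/2}\|q_T'-q_T\|+T^{-1/2}\|\Lambda_T'-\Lambda_T\|\\&\qquad+T^{1/4}\|(\hat K_T'-\bar K_T')-(\hat K_T-\bar K_T)\|\le T^{-c}.\end{aligned}$$

Primes denote quantities computed from the second data set.

Section B.2 couples the run with a run on a nearby system $\Theta'$. Section B.3 makes $\Theta'$ random.

### B.2 Coupling with a nearby system

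Put

$$\kappa=\frac{13\beta-6}{4}\in(0,\tfrac18],\qquad \omega_t=t^{1-4\beta+\kappa},\qquad T_0=\lceil T^{1/5}\rceil .$$

The sequence $\omega_t$ decreases, and $t^{-7/8}\le\omega_t<1$ for $t\ge2$. Fix $\delta>0$ sufficiently small in terms of $\kappa$. Fix $\Theta'$ with $\|\Theta'-\Theta\|\le\rho:=T^{-\beta/2+\delta}$, and note that $\rho\le1/T_0$.

Primed quantities are defined relative to $\Theta'$. For example, $H_t'=(\hat B_t'-B')^\top$ and $v'_t=u'_t-\mathcal K(\Theta')x'_t$. Let $\Gamma_t=H_t'-H_t$.

Run the algorithm on $\Theta'$ with the same $x_0$ and $w_t$, and with system noise $\varepsilon'_t=\varepsilon_t+f_t$, where

$$f_t=\begin{cases}(\Theta-\Theta')z_t,&t<T_0,\\ -\omega_t\gamma_t^{-1}\Gamma_t^\top\Lambda_t'w_t\,1_{I_t},&T_0\le t<T.\end{cases}$$

Here $I_t\in\mathcal F_t$ is the event that $\Lambda_t'$ is defined and $\omega_t\gamma_t^{-1}\|\Lambda'_t\Gamma_t\|\le t^{-(1+\kappa)/2}$. The two data sets agree through time $T_0$, so $\|\Gamma_{T_0}\|\le\rho$.

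The shift $f_t$ is known before $\varepsilon_t$ is drawn. By the chain rule, the relative entropy of $(\varepsilon'_t,w_t)_t$ with respect to independent standard Gaussians is at most

$$\tfrac12\sum_t\mathbb E\|f_t\|^2\le C\big(T_0\rho^2\log^2T+T_0^{-\kappa}\big).$$

By Pinsker's inequality, the primed run is within $T^{-c}$ in total variation of an ordinary run on $\Theta'$.

We may therefore work on an event of probability $1-O(T^{-c})$ on which the following hold for all $T_0\le t\le T$:

- the bounds of Lemma 1 for both runs, with a factor $t^\delta$;
- $\|\varepsilon_t\|,\|\varepsilon_t'\|,\|w_t\|\le t^\delta$;
- the bound (M), with a factor $t^\delta$, for the martingale sums in Steps 3 and 4.

Write $a_t\lesssim b_t$ for $\|a_t\|\le t^{C\delta}b_t$, with $C$ an absolute constant. We prove by induction that

$$\|\Gamma_t\|\le t^{-\beta}\qquad(T_0\le t\le T).\tag{6}$$

This holds at $T_0$. Assume it through time $t$. The estimates below then hold at all times from $T_0$ through $t$.

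**Step 1: States and controls.** By (6) and Lemma 1,

$$\omega_t\gamma_t^{-1}\Lambda'_t\Gamma_t\lesssim t^{(1-4\beta+\kappa)+(1-\beta)/2+(1-\beta)-\beta}=t^{-1/2-\kappa}.$$

So $I_t$ occurs and $f_t\lesssim t^{-1/2-\kappa}$. In the recursion

$$x'_{t+1}-x_{t+1}=L(x_t'-x_t)+(L'-L)x'_t+B'v_t'-Bv_t+f_t,$$

all terms after the first are $\lesssim t^{-\beta/2}$. Stability of $L$ gives $x'_t-x_t\lesssim t^{-\beta/2}$. The linear map in Lemma 1(c) changes by $O(\rho)$ between the two systems. Hence

$$(\hat K'_t-K')-(\hat K_t-K)\lesssim t^{-\beta},\qquad v'_t-v_t\lesssim t^{-\beta}.$$

**Step 2: The design.** For $i<T_0$ we have $x'_i=x_i$ and $\|v'_i-v_i\|\le C\rho\|x_i\|$, so these indices are harmless. Summing the bounds of Step 1 gives

$$X'_t-X_t\lesssim t^{1-\beta/2},\qquad \sum_{i<t}(v'_ix_i'^\top-v_ix_i^\top)\lesssim t^{1-\beta}.$$

Since $\Delta_t=(\sum_{i<t}v_ix_i^\top)X_t^{-1}$, we get $\Delta'_t-\Delta_t\lesssim t^{-\beta}$ and $e'_t-e_t\lesssim t^{-\beta}$.

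Write $\Lambda_t=\Phi\Phi^\top$, where $\Phi$ has columns $v_i-\Delta_tx_i$ for $i<t$. The $i$th column of $\Phi'-\Phi$ has norm at most $t^{C\delta}(i+1)^{-\beta}$, so $\Phi'-\Phi\lesssim t^{1/2-\beta}$. Therefore

$$\Lambda'_t-\Lambda_t\lesssim t^{1-3\beta/2},\qquad \Lambda_t^{-1/2}(\Lambda'_t-\Lambda_t)\Lambda_t^{-1/2}\lesssim t^{(1-3\beta)/2}.\tag{7}$$

The second bound tends to zero, so it gives $\Lambda_t'^{-1}-\Lambda_t^{-1}\lesssim t^{(1-5\beta)/2}$. For $k_t:=\Lambda_t^{-1}e_t$ we conclude that

$$k_t,\,k'_t\lesssim t^{-3\beta/2},\qquad k'_t-k_t\lesssim t^{1/2-3\beta}.$$

**Step 3: The prediction error.** We have

$$N'_t-N_t=\sum_{i<t}(x'_i-x_i)\varepsilon_i^\top+\sum_{i<t}x'_if_i^\top .$$

The terms with $i<T_0$ contribute $\lesssim T_0\rho\le1$. The others are martingale differences, because $f_i$ is linear in $w_i$. By (M), $N'_t-N_t\lesssim t^{(1-\beta)/2}$. The formula for $p_t$ then gives

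$$p'_t-p_t\lesssim t^{-(1+\beta)/2}+t^{-3\beta/2}\lesssim t^{-3\beta/2}.$$

Consequently $k'_tp_t'^\top-k_tp_t^\top\lesssim t^{1/2-4\beta}$.

**Step 4: Contraction.** Since $\|q_t\|^2\lesssim t^{-2\beta}$, dropping the denominator in the first identity of (5) costs $\lesssim t^{-7\beta/2}\le t^{1/2-4\beta}$ in each run. Thus

$$\Gamma_{t+1}=\Gamma_t+k'_tf_t^\top+(k'_t-k_t)\varepsilon_t^\top+b_t,\qquad b_t\lesssim t^{1/2-4\beta}.$$

The vector $e'_t-\gamma_tw_t$ is $\mathcal F_t$-measurable. So $k'_tf_t^\top=-\omega_t\Gamma_t+m_t$, where

$$m_t=-\omega_t\Lambda_t'^{-1}\big(\gamma_t^{-1}e'_tw_t^\top-I\big)\Lambda'_t\Gamma_t$$

is a martingale difference. Its coefficients are

$$\lesssim\omega_t\,t^{-\beta}\,t^{1/2-\beta}\,t^{1-\beta}\,t^{-\beta}=t^{1-19\beta/4}\le t^{1/2-3\beta}.$$

We have obtained

$$\Gamma_{t+1}=(1-\omega_t)\Gamma_t+\big[m_t+(k'_t-k_t)\varepsilon_t^\top\big]+b_t .$$

Unroll this recursion from $T_0$. The weight of the $i$th increment is deterministic and at most $e^{-\omega_t(t-i)}$. Indices $i<t/2$ are negligible because $t\omega_t\ge t^{1/8}$. The initial value contributes at most $\rho T_0/t\le1/t$, because $\omega_i\ge1/i$. Applying (M) to the bracketed terms gives

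$$\Gamma_{t+1}\lesssim t^{-1}+\omega_t^{-1/2}t^{1/2-3\beta}+\omega_t^{-1}t^{1/2-4\beta}=t^{-1}+t^{-\beta-\kappa/2}+t^{-1/2-\kappa}.$$

For small $\delta$ and large $T$, this proves (6) at time $t+1$.

**Step 5: Comparison at time $T$.** For positive definite matrices $S,S'\succeq aI$, one has $\|S'^{1/2}-S^{1/2}\|\le\|S'-S\|/(2\sqrt a)$. By (7),

$$\Lambda_T'^{1/2}-\Lambda_T^{1/2}\lesssim T^{1-2\beta},\qquad \Lambda_T'^{-1/2}-\Lambda_T^{-1/2}\lesssim T^{1-3\beta}.$$

Similarly $X_T'^{-1/2}-X_T^{-1/2}\lesssim T^{-(1+\beta)/2}$. With (4), (6) and Steps 1–3, these give

$$Z'_T-Z_T\lesssim T^{1-5\beta/2},\qquad T^{1/2}(q'_T-q_T)\lesssim T^{3/2-7\beta/2}.$$

Both exponents are negative for $\beta>6/13$. The last two terms in Proposition 1 are $\lesssim T^{(1-3\beta)/2}$ and $\lesssim T^{1/4-\beta}$, by (7) and Steps 1–2.

### B.3 Randomizing the nearby system

Take $\Theta'=\Theta+s\Xi$, where $\Xi$ is an independent standard Gaussian matrix and $s=T^{-\beta/2+\delta/2}$. The event $\|\Theta'-\Theta\|\le\rho$ is overwhelming. Apply Section B.2 conditionally on $\Xi$. By a maximal coupling, replace the primed run with an ordinary run on $\Theta'$ that equals it outside probability $O(T^{-c})$.

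Write $G'=G'_T$. The algorithm uses only past data and independent randomization. Given the primed data, the rows of $\Theta'$ are therefore independent Gaussians with precision $G'+s^{-2}I$. Their mean $\bar\Theta$ satisfies

$$(G'+s^{-2}I)(\bar\Theta-\Theta')^\top=G'(\hat\Theta'_T-\Theta')^\top-s^{-1}\Xi^\top .$$

The matrix $O=G'^{-1/2}E'_T$ is orthogonal and is a function of the primed data. (Take $O=I$ if $G'$ is singular.) Hence

$$Z:=O^\top(G'+s^{-2}I)^{1/2}(\bar\Theta-\Theta')^\top$$

is exactly standard Gaussian and independent of those data. Moreover,

$$OZ=(I+s^{-2}G'^{-1})^{-1/2}OZ'_T-(I+s^2G')^{-1/2}\Xi^\top .$$

Lemma 1 gives $s^{-2}G'^{-1}\prec T^{-\delta}$ and $Z'_T\prec1$. So $Z-Z'_T\prec T^{-\delta/2}$. Together with Step 5, this proves Proposition 1. ∎

## Appendix C. The proof of Theorems 2 and 3

Throughout, $\beta=1/2$ and $\alpha\ge0$. We first bound the moments of the design. For $\alpha=0$ we then show that its limiting laws evolve according to (3), and that only one such law is possible.

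### C.1 Moments, and the case $\alpha>0$

By Theorem 1 and $Z_t\prec1$, the fourth moment of $Z_t$ is bounded on an overwhelming event. By Lemma 1(a,b), $\mathbb E\|x_t\|^4$ is bounded. Lemma 1(c,d) and (4) give

$$\|v_t-\eta_t\|\le Cr_t^{-1/2}\|Z_t\|\|x_t\|+O_\prec(t^{-1/2}).$$

Using Lemma 1(a) on the exceptional events, we obtain $\mathbb E\|v_t-\eta_t\|^2\le C/r_t$. Hence

$$\mathbb E\sum_{i<t}\|v_i-\eta_i\|^2\le Ct/r_t,\qquad \mathbb E\operatorname{Tr}V_t\le Cr_t .\tag{8}$$

If $\alpha>0$, then $t/r_t=o(r_t)$. We also have $r_t^{-1}\sum_{i<t}\eta_i\eta_i^\top\to2\tau^2I$ in probability and $\sum_{i<t}\eta_ix_i^\top\prec t^{1/4}$. By (8) and Cauchy–Schwarz,

$$V_t/r_t\to2\tau^2I,\qquad (t/r_t)^{1/2}\Delta_t\to0$$

in probability. Together with Theorem 1, this gives

$$\big(\Lambda_t/r_t,\ (t/r_t)^{1/2}\Delta_t\Sigma^{1/2},\ Z_t\big)\Rightarrow(\lambda,y,Z).\tag{9}$$

We now prove (9) for $\alpha=0$.

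### C.2 The forward equation

Let $\zeta_t=(\lambda_t,g_t)$, where

$$\lambda_t=t^{-1/2}\Lambda_t,\qquad g_t=t^{1/4}\big(F(H_t)-\Delta_t\Sigma^{1/2}\big)=t^{1/4}(\hat K_t-\bar K_t)\Sigma^{1/2}+O_\prec(t^{-1/4}).$$

On an overwhelming event, $\lambda_t\succeq\tau^2I$ and $\|g_t\|^2\le C\|Z_t\|^2+Ct^{-1/2}\operatorname{Tr}V_t$. By (8), the laws of $\zeta_t$ are tight in $\mathcal E=\{(\lambda,g):\lambda\text{ positive definite}\}$. By Fatou's lemma, every limit has $\mathbb E\|g\|^2<\infty$.

Put $\bar x_t=\Sigma^{-1/2}x_t$, $\;\psi_t=g_t\bar x_t+\tau w_t$ and $\bar q_t=(\bar x_t;\lambda_t^{-1/2}\psi_t)$. By Lemma 1, $t^{1/4}e_t-\psi_t$ and $t^{1/2}q_t-\bar q_t$ are $O_\prec(t^{-1/4})$. So (5) gives

$$\begin{aligned}\lambda_{t+1}-\lambda_t&=t^{-1}\big(\psi_t\psi_t^\top-\tfrac12\lambda_t\big)+O_\prec(t^{-5/4}),\\ g_{t+1}-g_t&=t^{-1/2}F\big(\lambda_t^{-1}t^{1/4}e_t\varepsilon_t^\top\big)\\&\quad+t^{-1}\big[\tfrac14g_t-\psi_t\bar x_t^\top-F(\lambda_t^{-1}\psi_t\bar q_t^\top Z_t)\big]+O_\prec(t^{-5/4}).\end{aligned}\tag{10}$$

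**Asymptotic independence.** Apply Proposition 1 at $T=t-k$, with $k=\lceil\log^2t\rceil$, and continue the run with fresh noise. By (4), (5) and (10), $\zeta$ and $Z$ move by $O_\prec(t^{-1/2})$ between times $T$ and $t$. Also

$$x_t=\sum_{j=1}^kL^{j-1}\varepsilon_{t-j}+O_\prec(t^{-1/4}).$$

This sum uses only fresh noise, and its covariance differs from $\Sigma$ by less than any power of $1/t$. We conclude:

**(I)** Outside probability $t^{-c}$, the tuple $(\zeta_t,\bar x_t,w_t,Z_t)$ is within $t^{-c}$ of a tuple with four independent components, the last three of which are standard Gaussian.

**The generator.** Fix $\varphi\in C_c^\infty(\mathcal E)$. Expand $\varphi(\zeta_{t+1})$ to second order using (10), on an overwhelming event determined by $\mathcal F_t$ and $w_t$. The term of order $t^{-1/2}$ has mean zero. We get

$$t\,\mathbb E[\varphi(\zeta_{t+1})-\varphi(\zeta_t)]=\mathbb E\,\mathcal Q(\zeta_t,\bar x_t,w_t,Z_t)+o(1),$$

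where the right side is restricted to that event, and

$$\begin{aligned}\mathcal Q={}&D_\lambda\varphi\big[\psi\psi^\top-\tfrac12\lambda\big]+D_g\varphi\big[\tfrac14g-\psi\bar x^\top-F(\lambda^{-1}\psi\bar q^\top Z)\big]\\&+\tfrac12\mathbb E_\varepsilon D_g^2\varphi\big[F(\lambda^{-1}\psi\varepsilon^\top),F(\lambda^{-1}\psi\varepsilon^\top)\big].\end{aligned}$$

The function $\mathcal Q$ is smooth, compactly supported in $\zeta$, and polynomial in its other arguments, which are $O_\prec(1)$. The errors in (I) are polynomially small, so we may integrate out these arguments as independent Gaussians.

The term containing $Z$ then vanishes. Also $\mathbb E\psi\psi^\top=gg^\top+\tau^2I$ and $\mathbb E\psi\bar x^\top=g$. What remains is the generator $\mathcal A$ of (3):

$$t\,\mathbb E[\varphi(\zeta_{t+1})-\varphi(\zeta_t)]=\mathbb E\,\mathcal A\varphi(\zeta_t)+o(1).\tag{11}$$

**Limiting flows.** Equation (3) has locally Lipschitz coefficients. It does not explode: $\lambda_s\succeq e^{-s/2}\lambda_0$, and given this bound the equation for $g$ has linear growth. So its martingale problem is well posed. Let $P_s$ be its semigroup.

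Take any real $T_j\to\infty$. By tightness, (11) and Arzelà–Ascoli, the laws of $\zeta_{\lfloor T_je^s\rfloor}$ converge for all $s\ge0$ along a subsequence. The limits $\mu_s$ satisfy

$$\mu_s\varphi=\mu_0\varphi+\int_0^s\mu_u\mathcal A\varphi\,du .$$

For a diffusion generator on $C_c^\infty$ with a well-posed martingale problem, this forward equation has a unique probability solution for each initial law (Ethier and Kurtz, 1986, Chapter 4, Proposition 9.19). Hence $\mu_s=\mu_0P_s$.

Let $\mathcal M$ be the set of subsequential limit laws of $\zeta_t$. It is nonempty and tight. The preceding argument, started from times $t_j$ and from times $t_je^{-s}$, shows that

$$\mathcal MP_s=\mathcal M\qquad\text{for every }s\ge0.\tag{12}$$

### C.3 Uniqueness

Let $\mathcal G$ be the range of $F$, and let $\mathcal S=\operatorname{span}\{bb^\top:b\in\mathcal G\}$. The set

$$\mathcal E_0=\{(\lambda,g)\in\mathcal E:\ \lambda-2\tau^2I\in\mathcal S,\ g\in\mathcal G\}$$

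is preserved by (3). The component of $g$ orthogonal to $\mathcal G$ decays deterministically as $e^{-3s/4}$. By tightness and (12), it vanishes under every law in $\mathcal M$. The component of $\lambda-2\tau^2I$ orthogonal to $\mathcal S$ then decays as $e^{-s/2}$, and vanishes for the same reason. So every law in $\mathcal M$ is carried by $\mathcal E_0$. If $A=0$, this set is a single point and we are done.

**Lemma 2.** Let $A\ne0$. On $\mathcal E_0$, the kernels $P_s$ have densities for $s>0$. For each compact $\mathcal C\subset\mathcal E_0$, there are $s,\epsilon>0$ and a probability measure $\nu$ such that $P_s(\zeta,\cdot)\ge\epsilon\nu$ for all $\zeta\in\mathcal C$.

Suppose the total variation diameter $a$ of $\mathcal M$ is positive. Choose a compact $\mathcal C$ with $\mu(\mathcal C^c)\le a/4$ for all $\mu\in\mathcal M$, and apply Lemma 2.

If $\mu,\mu'\in\mathcal M$ are at distance at least $a/2$, the positive and negative parts of $\mu-\mu'$ each give mass at least $a/4$ to $\mathcal C$. So $P_s$ reduces their distance by at least $\epsilon a/4$. It does not increase the distance of any other pair. By (12), $a\le a-\epsilon a/4$, a contradiction.

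Thus $\mathcal M=\{\pi\}$ for a single law $\pi$, which is stationary by (12). The same argument, applied to a set of two stationary laws, shows that $\pi$ is unique.

By (I), $(\lambda_t,g_t,Z_t)\Rightarrow(\lambda,g,Z)$ with $Z$ independent of $(\lambda,g)\sim\pi$. Since $t^{1/4}H_t=\lambda_t^{-1/2}Z_t^u$ and $t^{1/4}\Delta_t\Sigma^{1/2}=F(t^{1/4}H_t)-g_t$, this proves (9).

### C.4 Conclusion

By (9) and $X_t/t\to\Sigma$,

$$D_t^{-1}E_t\Rightarrow\begin{bmatrix}I&0\\y&\lambda^{1/2}\end{bmatrix}$$

jointly with $Z_t$. Theorem 2 follows from $G_t=E_tE_t^\top$ and $(\hat\Theta_t-\Theta)D_t=Z_t^\top(D_t^{-1}E_t)^{-1}$.

For Theorem 3, the Riccati equation gives

$$\begin{aligned}x_t^\top Qx_t+u_t^\top Ru_t={}&v_t^\top\Psi v_t+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}\\&+2\varepsilon_t^\top P(Lx_t+Bv_t)+\varepsilon_t^\top P\varepsilon_t .\end{aligned}$$

Subtract the same identity for the optimal feedback, and sum. By Lemma 1 and (M),

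$$T\mathcal R(U,T)=\operatorname{Tr}(\Psi V_T)+2\sum_{t=1}^T\varepsilon_t^\top P\big(L(x_t-x_t^*)+Bv_t\big)+O_\prec(1)=\operatorname{Tr}(\Psi V_T)+O_\prec(T^{1/4}).$$

Finally, $V_T/r_T\Rightarrow\lambda+yy^\top$ by (9). ∎

## Appendix D. The proof of the corollaries

### D.1 Corollary 1

By Lemma 2 and stationarity, $\lambda$ has a density on $2\tau^2I+\mathcal S$. The space $\mathcal S$ contains a nonzero positive semidefinite matrix, so $\det\lambda$ is not almost surely constant.

1. We have $t^{-n-d/2}\det G_t\Rightarrow\det\Sigma\,\det\lambda$. A deterministic normalization would force this limit to be constant.

2. For some vector $b$, the quantity $b^\top\lambda^{-1}b$ is not constant. Each entry of $b^\top h$ is then a nontrivial scale mixture of centered Gaussians. Its kurtosis exceeds 3.

3. The limit is $\big((Z^x)^\top-h^\top F(h)+h^\top g\big)\Sigma^{-1/2}$. It is integrable because $\lambda^{-1}$ is bounded and $\mathbb E\|g\|^2<\infty$. The first and third terms have mean zero. The second contributes $\mathbb E[h^\top\Psi^{-1}h]PL=\mathbb E\operatorname{Tr}(\Psi^{-1}\lambda^{-1})PL$.

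4. Equation (3) gives $\lambda_s\succeq2\tau^2I+e^{-s/2}(\lambda_0-2\tau^2I)$, so $\lambda\succeq2\tau^2I$ under $\pi$. Equality has probability zero. Given $(\lambda,g)$, the limit of the regret is a nonconstant polynomial in $Z^u$. ∎

### D.2 Corollary 2

1. The statistic equals $\|Z_t\|_F^2$. Apply Theorem 1 and the boundedness of the density of $\|Z\|_F$.

2. Define the linear maps

$$M_t(Z)=D\mathcal K(\hat\Theta_{t-\iota})[Z^\top E_t^{-1}],\qquad S_t(Z^u)=F(\Lambda_t^{-1/2}Z^u)\Sigma^{-1/2}.$$

The matrix inverted in the statistic represents $M_tM_t^*$. Let $\Pi Z=Z^u$. By (2) and Lemma 1, both $M_t-S_t\Pi$ and $\hat K_t-K-S_t(Z_t^u)$ are $O_\prec(t^{-\beta})$. Since $F$ is invertible, $S_t^{-1}\prec t^{(1-\beta)/2}$.

Applying $S_t^{-1}$ to both $M_t$ and $\hat K_t-K$ leaves the statistic unchanged. It therefore equals $\|Z_t^u\|_F^2+O_\prec(t^{(1-3\beta)/2})$. Apply Theorem 1.

3. The statistic is $Z_t^\top q_t/\|q_t\|$. In Proposition 1, $Z^\top q'_t/\|q'_t\|$ is exactly $\mathcal N(0,I_n)$. On an overwhelming event $t^{1/2}\|q_t\|\ge c\|x_t\|$. This is bounded away from zero in probability, because $x_t$ contains the fresh noise $\varepsilon_{t-1}$. By Proposition 1, the two vectors differ by $o_p(1)$. ∎

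## Appendix E. The proof of the lemmas

### E.1 Lemma 1

**Bounded states.** A gain other than $K_0$ is applied only when it has norm at most $C_K$ and $\|x_t\|\le C_x\log t$. Hence

$$x_{t+1}=(A+BK_0)x_t+O(\log t)+B\eta_t+\varepsilon_t .$$

This gives the moment bound and the bound on $\max_{i\le t}\|z_i\|$. In every sum over $i<t$ below, the latter bound controls the indices $i\le t^\epsilon$.

**Excitation.** Let $a_i$ be vectors known before $\xi_i$ is drawn, where $\xi_i$ is conditionally centered Gaussian with bounded covariance. Put $S=I+\sum_{i<t}a_ia_i^\top$ and $Y=S^{-1/2}\sum_{i<t}a_i\xi_i^\top$. Theorem 1 of Abbasi-Yadkori et al. (2011), applied to each column, gives $\|Y\|^2\le C\log(C\det S/\epsilon)$ with probability at least $1-\epsilon$. So $Y\prec1$ whenever $\max_{i<t}\|a_i\|\prec1$.

Completing the square shows that, for all vectors $b_1,b_2$,

$$\sum_{i<t}(b_1^\top a_i+b_2^\top\xi_i)^2\ge b_2^\top\Big(\sum_{i<t}\xi_i\xi_i^\top\Big)b_2-\|b_1\|^2-\|Y\|^2\|b_2\|^2 .\tag{13}$$

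With $a_i=\Theta z_i$ and $\xi_i=\varepsilon_i$, this gives $X_t\succeq ctI$ on an overwhelming event.

Next take $a_i=(x_i;\hat K_ix_i)$ and $\xi_i=\eta_i$. By (M), $\sum_{i<t}\eta_i\eta_i^\top=(\tau^2/\beta+o(1))r_tI$ on an overwhelming event. For every unit vector $b=(b_1;b_2)$, we then have both

$$b^\top G_tb\ge cr_t\|b_2\|^2-1,\qquad (b^\top G_tb)^{1/2}\ge t^{1/2}\big(c\|b_1\|-t^\epsilon\|b_2\|\big).$$

The first is (13), and the second is the triangle inequality. Use the first when $\|b_2\|\ge t^{-2\epsilon}$ and the second otherwise. This gives $G_t^{-1}\prec t^{-\beta}$, and $\Lambda_t^{-1}$ is a block of $G_t^{-1}$.

The bound on $Y$ with $a_i=z_i$ and $\xi_i=\varepsilon_i$ now gives $Z_t\prec1$. This proves (a), and also $\hat\Theta_t-\Theta\prec t^{-\beta/2}$. Since $\bar K_t\prec1$, (13) with $b_1=(-\bar K_t^\top b_2;\,b_2)$ and $\xi_i=\eta_i$ proves (d).

**The safeguard is inactive.** Work on the overwhelming event on which:

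- $\|B\eta_i+\varepsilon_i\|\le\log^{2/3}t$ for all $i\le t$, so that $\|x_i\|=O(\log t)$;
- $\mathcal K(\hat\Theta_{i-\iota})$ is close to $K$ for all $t/2\le i\le t$.

For these $i$ the gain check passes, and the matrices $A+B\mathcal K(\hat\Theta_{i-\iota})$ are uniform contractions in one fixed norm. A hold that starts in $[t/2,3t/4]$ ends with a state of size $O(\log^{2/3}t)$. If none starts there, contraction brings the state to that size by time $3t/4$. In both cases the state then stays $O(\log^{2/3}t)$, below the cutoff, through time $t$. So $\hat K_t=\mathcal K(\hat\Theta_{t-\iota})$.

For the one-step rule with $\|L\|<1$, the state cannot exceed the cutoff throughout $[t/2,3t/4]$, because $K_0$ is stabilizing. Once it is below the cutoff, contraction in the Euclidean norm keeps it there. The hold is used nowhere else in the paper, which justifies Remark 1.

**Rates.** We now have $\hat K_t-K\prec t^{-\beta/2}$. Since $\gamma_t\prec t^{-\beta/2}$, also $v_t\prec t^{-\beta/2}$. Summing gives the bounds on $\Delta_t$ and $\Lambda_t$, and hence on $e_t$.

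The recursion $x_{t+1}-x^*_{t+1}=L(x_t-x_t^*)+Bv_t$ bounds $x_t-x_t^*$. The stable Gaussian autoregression $x^*$ satisfies $\sum_{i<t}x_i^*x_i^{*\top}=t\Sigma+O_\prec(t^{1/2})$, which gives the expansion of $X_t$. The bounds on $N_t$ and $p_t$ follow from (4). This proves (b).

Finally, (4) gives $\hat\Theta_t-\Theta=H_t^\top[-K,I]+O_\prec(t^{-\beta})$. Also $\hat\Theta_t-\hat\Theta_{t-1}=(\varepsilon_{t-1}-p_{t-1})z_{t-1}^\top G_t^{-1}\prec t^{-\beta}$. Taylor's theorem and (2) prove (c).

All constants can be chosen uniformly over a small neighborhood of $\Theta$. ∎

### E.2 Lemma 2

We use two classical results for a nonexplosive diffusion with smooth coefficients.

- Suppose the noise fields, together with their iterated brackets with one another and with the Stratonovich drift, span the tangent space at every point. Then $P_s$ has a density that is continuous in both space variables (Hörmander, 1967; Ichihara and Kunita, 1974).
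- If a piecewise smooth control steers $\zeta$ into an open set $\mathcal U$ at time $s$, then $P_s(\zeta,\mathcal U)>0$ (Stroock and Varadhan, 1972).

The matrix $\lambda^{-1}(gg^\top+\tau^2I)^{1/2}$ is smooth and invertible. So each constant field in a direction $(0,b)$, with $b\in\mathcal G$, is a smooth combination of the noise fields. Bracketing the drift twice with this field gives a field whose $\lambda$-component is $2bb^\top$. These components span $\mathcal S$, so the bracket condition holds on $\mathcal E_0$.

Let $\zeta^*=(2\tau^2I,0)$. By continuity of the time-one density, there are a neighborhood $\mathcal U$ of $\zeta^*$, a constant $\epsilon_0>0$ and a probability measure $\nu$ such that $P_1(\zeta,\cdot)\ge\epsilon_0\nu$ on $\mathcal U$.

A control can make $g$ follow any piecewise smooth path in $\mathcal G$. Move it linearly to zero in unit time and keep it there. Then $\lambda\to2\tau^2I$, uniformly over starting points in $\mathcal C$. So for one large $s$, we have $P_s(\zeta,\mathcal U)>0$ for all $\zeta\in\mathcal C$. This function of $\zeta$ is lower semicontinuous by Fatou's lemma, so it has a positive minimum $\epsilon_1$ on $\mathcal C$. Hence $P_{s+1}(\zeta,\cdot)\ge\epsilon_0\epsilon_1\nu$ on $\mathcal C$. ∎
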